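\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib,algorithm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\mI}{\mathbb I}
\newcommand{\mE}{\mathbb E}
\newcommand{\mP}{\mathbb P}
\newcommand{\mZ}{\mathbb Z}
\newcommand{\FCR}{\mathrm{FCR}}
\newcommand{\FCP}{\mathrm{FCP}}
\newcommand{\OG}{\texttt{OGInfoSP}}
\newcommand{\OGS}{\texttt{OGInfoSP-St}}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}[prop]{Corollary}
\newtheorem{ass}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Selecting Informative Prediction Sets under Stationarity Alone:\\ FCR Control with Optimal Power at Every Test-to-Calibration Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
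\maketitle

\begin{abstract}
Prediction sets are often reported only when they are informative, and the false coverage rate (FCR) measures the error among those reported. \cite{solomon} proved that their procedure \OG\ controls the FCR at level $\alpha$ when the $n$ calibration and $m$ test examples are iid and the candidate sets are nested. We obtain the same finite-sample bound assuming only that the examples are stationary, with no mixing, ergodicity or nestedness condition. In this model the FCR of \OG\ can be arbitrarily close to one. We restore control by releasing its output with a data-driven probability, and we determine exactly how much power this must cost. Suppose that $m,n\to\infty$ and $m/n\to\rho$. If $\rho\le 2\alpha/(1-\alpha)$, the cost under iid sampling vanishes. Otherwise the fraction $\alpha(r+1)/(r-1)$ of the power is kept, where $r=\sqrt{1+2\rho/(1-\alpha)}$, and no procedure that is valid under stationarity can guarantee a larger fraction.
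\end{abstract}

\section{Introduction}

A conformal prediction set is often acted on only when it is informative, for instance when it is small or rules out a null class. The relevant error measure is then the false coverage rate (FCR, \citealt{by}): the expected fraction of reported sets that miss the outcome. Finite-sample FCR control for a batch of test examples is usually derived from exchangeability. This is hard to justify when the examples are collected in time order.

For example, consider a laboratory that labels $n$ consecutive specimens and then classifies the next $m$ automatically, reporting only the unambiguous cases. Reagent lots and instrument wear make nearby specimens dependent, on a time scale that is unknown and may exceed the length of the study. The analyst may still accept that the study started at an arbitrary time, so that the data are stationary. We ask whether this is enough for FCR control, and at what cost in power.

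We use the split conformal set-up. The examples are $Z_i=(X_i,Y_i)\in\mathcal X\times\mathcal Y$, $i\in[n+m]$. The first $n$ form the calibration sample, and for the last $m$ only the covariates are observed. Each reported set must belong to a given family $\mathcal I$ of informative sets, as in \cite{gazin}.

\cite{solomon} derived the oracle policy for this problem and calibrated its Lagrange multiplier on the labeled sample. Their main theorem (Theorem 4.1 there) states that the resulting procedure, \OG, has $\FCR\le\alpha$ if the examples are iid and the sets are nested in the multiplier. We replace the first hypothesis by stationarity and remove the second. Our procedure, \OGS, runs \OG\ on the whole calibration sample and then either releases its output or reports nothing. Its power is governed by
\begin{equation}\label{eq-A}
A(\rho)=\max\Big\{\alpha,\ \frac{r-1}{r+1}\Big\},\qquad r=\sqrt{1+\frac{2\rho}{1-\alpha}},
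\end{equation}
where $\rho$ is the limit of $m/n$. It keeps the fraction $\alpha/A(\rho)$ of the power of \OG, and this is the best that any valid procedure can guarantee. The fraction equals one exactly when $\rho\le\rho^*:=2\alpha/(1-\alpha)$.

This work connects two lines of research. The first is conformal selective inference for iid or exchangeable data \citep{jc,bao,gazin,li}. It includes methods that tune scores on the calibration sample \citep{baijin}, and it is related to risk control for non-monotone losses \citep{angelopoulos,aldirawi}. The second is conformal prediction for dependent data \citep{cwz,oliveira,bp,zhai}, where coverage is guaranteed under conditions that limit the dependence. In particular, \cite{bp} bound the coverage loss of split conformal prediction for stationary data in terms of mixing coefficients, and show that their bound is sharp. Online methods control long-run error rates on arbitrary sequences \citep{gc}, also under selection \citep{humbert}, but they use the test labels as feedback. We know of no published finite-sample FCR guarantee for an unlabeled batch under stationarity alone.

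We borrow three ideas. Abstaining in order to predict a window of an arbitrary sequence is the theme of selective prediction \citep{drucker,qv}. Passing from an inequality for sequences to one for stationary processes is the transference principle of \cite{calderon}. Our homogeneity statistic is of the cumulative-sum type used in change-point detection \citep{page}.

The paper is organized as follows.
\begin{itemize}
\item In \S~\ref{sec-setting} we state the model, recall \OG, and show that its worst-case FCR under stationarity is one.
\item In \S~\ref{sec-proc} we define \OGS.
\item In \S~\ref{sec-finite} we prove finite-sample FCR control (Theorem~\ref{thm-main}) from an inequality that holds for every deterministic sequence. We also bound the loss of power (Theorem~\ref{thm-power}).
\item In \S~\ref{sec-opt} we show that $\alpha/A(\rho)$ is the optimal fraction of power for every $\rho$ (Theorem~\ref{thm-opt}).
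\item In \S~\ref{sec-disc} we discuss limitations and open questions.
\end{itemize}

\section{The oracle-guided policy under stationarity}\label{sec-setting}

\subsection{Problem formulation}

Let $\mathcal X$ and $\mathcal Y$ be standard Borel spaces, let $\mathcal I$ be finite, and let $w:\mathcal I\to(0,B]$ be a weight function. Fix $\alpha\in(0,1)$. A procedure uses the calibration sample, the test covariates and possibly independent randomization. It outputs $\mathcal S\subseteq[m]$ and sets $C_i\in\mathcal I$, $i\in\mathcal S$. Its false coverage proportion is
\[
\FCP=\frac{\sum_{i\in\mathcal S}\mI\{Y_{n+i}\notin C_i\}}{1\vee|\mathcal S|},
\]
its FCR is $\mE[\FCP]$, and its power is $\mE\big[m^{-1}\sum_{i\in\mathcal S}w(C_i)\mI\{Y_{n+i}\in C_i\}\big]$.

Fitted probabilities $\hat\mP(Y\in C\mid X=x)$ are available and need not be accurate. We treat them as fixed, so all statements are conditional on the training data. Our only distributional assumption is the following.

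\begin{ass}[Stationarity]\label{ass-stat}
$(Z_1,\dots,Z_{n+m-1})$ and $(Z_2,\dots,Z_{n+m})$ have the same distribution.
\end{ass}

It holds for iid samples, for exchangeable samples, and for any segment of a strictly stationary process.

\subsection{The \OG\ procedure}

For $\mu\ge0$, \cite{solomon} consider the lines
\[
\hat\ell_{x,C}(\mu)=(w(C)+\mu)\,\hat\mP(Y\in C\mid X=x)-\mu(1-\alpha),\qquad C\in\mathcal I .
\]
The candidate set $\hat C^\mu(x)$ maximizes $\hat\ell_{x,C}(\mu)$, with ties resolved by smaller weight and then by a fixed order. The selection indicator is $\hat D^\mu(x)=\mI\{\max_C\hat\ell_{x,C}(\mu)>0\}$. Both are right-continuous step functions of $\mu$, and $\hat D^\mu(x)$ is non-increasing in $\mu$ (their Propositions 4.2 and 4.3). Write
\[
f_\mu(x,y)=\mI\{y\notin\hat C^\mu(x)\}\hat D^\mu(x),\qquad g_\mu(x)=\hat D^\mu(x),\qquad f_\infty=g_\infty=0 .
\]
\OG\ computes
\begin{equation}\label{eq-mu}
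\mu_\alpha=\min\Big\{\mu\ge0:\ \frac{1+\sum_{i=1}^nf_\mu(Z_i)}{n+1}\le\frac\alpha m\Big(1\vee\sum_{i=1}^mg_\mu(X_{n+i})\Big)\Big\},
\end{equation}
with $\min\emptyset=\infty$. It reports $\hat C^{\mu_\alpha}(X_{n+i})$ when $g_{\mu_\alpha}(X_{n+i})=1$. We denote its power by $\Pi$. The nestedness hypothesis of \cite{solomon} is that $\hat C^\mu(x)$ grows with $\mu$. We do not assume it.

All our negative results use the simplest case of classification with class exclusion.

\begin{example}\label{ex}
Let $\mathcal X=(0,1)$, $\mathcal Y=\{1,2\}$, $\mathcal I=\{\{1\}\}$, $w=1$ and $\hat\mP(Y=1\mid X=x)=(1-\alpha)(1-x)$. Then $\hat C^\mu(x)=\{1\}$, so nestedness holds, and $\hat D^\mu(x)=\mI\{x<1/(1+\mu)\}$.
\end{example}

\begin{prop}\label{prop-fail}
In Example~\ref{ex}, if $\alpha(n+1)\ge1$, then the supremum of the FCR of \OG\ over the laws satisfying Assumption~\ref{ass-stat} is one.
\end{prop}

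The proof is in \S~\ref{app-2}. Consequently, releasing the output of \OG\ with a constant probability is valid only if that probability is at most $\alpha$. To keep more power, the probability has to depend on the data.

\section{A procedure with FCR control under stationarity}\label{sec-proc}

Suppose that the first $j$ test examples behave like the calibration sample and that the others are arbitrary. If the selected examples are evenly spread over the batch, the FCP is at most about
\[
\psi(j)=1-(1-\alpha)\,j/m,\qquad j=0,\dots,m .
\]
A change that affects only the test labels cannot be detected. Under stationarity, however, a change is just as likely at any position of the calibration sample. There it is visible, and reporting nothing incurs no error. Our procedure uses the errors avoided in this way to offset those caused by undetected changes.

Throughout, intervals of indices contain only integers. There are two tuning parameters: an integer $1\le L\le n/3$ and a minimal selection fraction $\sigma\in(0,1]$. Set
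\begin{equation}\label{eq-q}
q=\max\Big\{\alpha,\ \max_{s\in[m]}\frac{\sum_{j=0}^{s-1}\psi(j)}{n-3L+s}\Big\},\qquad
\kappa=\frac{4n^2(n+m)}{\alpha\sigma L^3}.
\end{equation}
Since $\psi\ge\alpha$ and $\sum_{j<m}(\psi(j)-\alpha)=(1-\alpha)(m+1)/2$,
\begin{equation}\label{eq-free}
q=\alpha\quad\Longleftrightarrow\quad(1-\alpha)(m+1)\le2\alpha(n-3L).
\end{equation}

We use two statistics. The first measures the heterogeneity of the calibration sample:
\begin{equation}\label{eq-H}
H=\frac1{nm}\sum_{s=1-m}^{n-1}\ \max_{I\subseteq(s,s+m]\cap[n]}\ \sup_{\mu\ge0}\Big|\sum_{i\in I}f_\mu(Z_i)-\frac{|I|}n\sum_{i=1}^nf_\mu(Z_i)\Big| .
\end{equation}
Here and below, $I$ ranges over intervals. The second measures how far the selections lean towards the end of the batch. With $R=\sum_{i=1}^mg_{\mu_\alpha}(X_{n+i})$, it is
\begin{equation}\label{eq-U}
U=\max_{0\le j\le m}\Big\{\frac jm-\frac1{1\vee R}\sum_{i=1}^jg_{\mu_\alpha}(X_{n+i})\Big\}\ \ge0 .
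\end{equation}
The procedure is given in Algorithm~\ref{alg}.

\begin{algorithm}[ht]
\caption{Oracle-guided selection under stationarity (\OGS)}\label{alg}
\textbf{Input:} calibration data and test covariates in time order, $\mathcal I$, $\alpha$, $L$ and $\sigma$.\\
\textbf{Output:} informative prediction sets for a subset of the test examples.
\begin{enumerate}
\item Compute $\mu_\alpha$ by \eqref{eq-mu}, and the number $R$ of selected test examples.
\item If $R<\sigma m$, report nothing and stop.
\item Compute $q$, $\kappa$, $H$ and $U$ by \eqref{eq-q}, \eqref{eq-H} and \eqref{eq-U}, and set
\[
p=\frac\alpha q\cdot\frac\alpha{\alpha+U}\cdot(1-\kappa H)_+ .
\]
\item With probability $p$, report the output of \OG. Otherwise report nothing.
\end{enumerate}
\end{algorithm}

\subsection{Implementation details}

The supremum in \eqref{eq-H} is attained at $0$ or at a breakpoint or zero crossing of the upper envelope of a calibration example. There are at most $n|\mathcal I|+1$ such values. For each of them, the maximum over $I$ is the range of the centered partial sums over a sliding window. All these ranges can be found in $O(n+m)$ operations. Computing $H$ therefore takes $O(|\mathcal I|\,n(n+m))$ operations once the envelopes are known.

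\section{Finite-sample theoretical guarantees}\label{sec-finite}

The main theorem rests on a deterministic lemma, which we state for a general family of policies. Proofs not given here are in \S~\ref{app-4}.

Let $\Theta$ be any set. For $\theta\in\Theta$, let $g_\theta:\mathcal X\to\{0,1\}$ and $f_\theta:\mathcal X\times\mathcal Y\to[0,1]$ satisfy $f_\theta(x,y)\le g_\theta(x)$. Write $\|\cdot\|$ for the supremum norm over $\Theta$. Given a sequence $z_i=(x_i,y_i)$, $i\in\mZ$, each time $t$ has a calibration window $W_t=(t-n,t]$ and a test window $V_t=(t,t+m]$. Put $S_I(\theta)=\sum_{i\in I}f_\theta(z_i)$ and
\[
F_t=\frac{S_{W_t}}n,\qquad d_t(s)=\max_{I\subseteq V_s\cap W_t}\big\|S_I-|I|F_t\big\|,\qquad H_t=\frac1{nm}\sum_{s\in\mZ}d_t(s),
\]
where the empty interval is allowed. Given policies $\theta_t\in\Theta$, put
\[
R_t=\sum_{i\in V_t}g_{\theta_t}(x_i),\qquad \FCP_t=\frac{S_{V_t}(\theta_t)}{1\vee R_t},\qquad
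U_t=\max_{0\le j\le m}\Big\{\frac jm-\frac{\sum_{i=1}^jg_{\theta_t}(x_{t+i})}{1\vee R_t}\Big\}.
\]
Call $t$ \emph{eligible} if $R_t\ge\sigma m$ and $F_t(\theta_t)\le\alpha R_t/m$. Finally, let
\begin{equation}\label{eq-pt}
p_t=\frac\alpha q\cdot\frac\alpha{\alpha+U_t}\cdot(1-\kappa H_t)_+\,\mI\{t\text{ is eligible}\}.
\end{equation}

\begin{lem}\label{lem-main}
For every sequence $(z_i)$, all policies $(\theta_t)$ and every $T\ge1$,
\[
\sum_{t=1}^Tp_t\,\FCP_t\le\alpha(T+n).
\]
\end{lem}

To apply the lemma to a single sample we need a standard extension property.

\begin{prop}\label{prop-ext}
Under Assumption~\ref{ass-stat}, there is a process indexed by $\mZ$ in which every block of $n+m$ consecutive terms has the law of $(Z_1,\dots,Z_{n+m})$.
\end{prop}

We can now state the main theorem.

\begin{thm}\label{thm-main}
Under Assumption~\ref{ass-stat}, \OGS\ satisfies
\[
\FCR\le\alpha .
\]
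This holds for all $n\ge3$ and $m\ge1$, all $\mathcal I$, $w$ and $\hat\mP$, and all choices of $L$ and $\sigma$.
\end{thm}

\begin{proof}
Apply Lemma~\ref{lem-main} to a path of the process in Proposition~\ref{prop-ext}. Take $\Theta=[0,\infty]$, and let $\theta_t$ be the multiplier \eqref{eq-mu} computed from $W_t$ and $V_t$. If $R_t\ge\sigma m$, then $\theta_t<\infty$ and $R_t\ge1$, so
\[
F_t(\theta_t)\le\frac{1+S_{W_t}(\theta_t)}{n+1}\le\frac{\alpha R_t}m .
\]
Thus $t$ is eligible exactly when $R_t\ge\sigma m$, and $p_t$ is the release probability of Algorithm~\ref{alg} applied to $W_t$ and $V_t$. Hence $\mE[p_t\FCP_t]=\FCR$ for every $t$. The lemma gives $T\cdot\FCR\le\alpha(T+n)$, and we let $T\to\infty$.
\end{proof}

The lemma places no restriction on how $\theta_t$ is chosen. The same proof therefore gives the following.

\begin{coro}\label{coro}
Let $(D_\theta,C_\theta)_{\theta\in\Theta}$ be a countable family of policies, with $\mathcal I$ possibly infinite. Set $g_\theta=D_\theta$ and $f_\theta(x,y)=\mI\{y\notin C_\theta(x)\}D_\theta(x)$. Let $\theta_n$ be any measurable function of the calibration data and the test covariates. Under Assumption~\ref{ass-stat}, releasing the output of policy $\theta_n$ with the probability $p_n$ in \eqref{eq-pt} gives $\FCR\le\alpha$.
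\end{coro}

For example, $\theta$ may include the parameters of the fitted model. These can then be learned on the calibration sample without splitting it.

We turn to the power $\Pi_{st}$ of \OGS. Let $\bar f_\mu=\mE f_\mu(Z_1)$ and $\bar g_\mu=\mE g_\mu(X_1)$, and define
\[
\omega_k=\frac1k\,\mE\Big[\max_{I\subseteq[k]}\ \sup_{\mu\ge0}\Big\{\Big|\sum_{i\in I}(f_\mu(Z_i)-\bar f_\mu)\Big|+\Big|\sum_{i\in I}(g_\mu(X_i)-\bar g_\mu)\Big|\Big\}\Big].
\]
Let $s_0=\inf_{0\le\mu<\infty}\bar g_\mu$. An example with $\max_{C\in\mathcal I}\hat\mP(Y\in C\mid X)\ge1-\alpha$ is selected at every finite $\mu$, so $s_0$ is at least the probability of this event.

\begin{thm}\label{thm-power}
Under Assumption~\ref{ass-stat},
\[
\Pi_{st}\ \ge\ \frac\alpha q\,\Pi-B\sigma-5B\kappa\,\omega_{n\wedge m}.
\]
If $s_0\ge2\sigma$, the term $B\sigma$ can be omitted.
\end{thm}

\begin{prop}\label{prop-omega}
For iid examples, $\omega_k\le12|\mathcal I|/\sqrt k$. For every stationary ergodic process, $\omega_k\to0$.
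\end{prop}

Suppose that \eqref{eq-free} holds with $L$ proportional to $n$, and that $\sigma\le s_0/2$ is fixed. Then $q=\alpha$ and $\kappa$ is bounded, so the loss of power is $O(\omega_{n\wedge m})$. It tends to zero for every ergodic process, although the procedure is given no information about the dependence. For iid data the loss is $O((n\wedge m)^{-1/2})$. This is of smaller order than the remainder in the oracle inequality of \citet[\S~H]{solomon}, so in this range \OGS\ approaches the oracle power at the rate proved there for \OG, under the same conditions.

\section{Optimal power at every test-to-calibration ratio}\label{sec-opt}

When \eqref{eq-free} fails, \OGS\ withholds its output with probability at least $1-\alpha/q$. Other responses seem natural, such as reporting only early test examples or only the most confident ones. The next proposition shows that none of them gives a better guarantee. In this section $n,m\to\infty$ with $m/n\to\rho\in[0,\infty)$, and $A$ is defined in \eqref{eq-A}. The proofs are in \S~\ref{app-5}.

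\begin{prop}\label{prop-lower}
Consider Example~\ref{ex}, and let $\rho>\rho^*$ and $\eta>0$. There are finitely many laws $P_j$ of $(X,Y)$ with the following properties.
\begin{enumerate}
\item Under iid sampling from $P_j$, no procedure has power above $\Pi_j^*=P_j(Y=1)>0$, and the power of \OG\ tends to $\Pi_j^*$.
\item For all large $n$ there is a stationary law $\mathbb Q$ such that, for every $c\in[0,1]$, any procedure with power at least $c\,\Pi_j^*$ under iid sampling from each $P_j$ has
\[
\FCR\ge c\,A(\rho)-\eta\quad\text{under }\mathbb Q .
\]
\end{enumerate}
\end{prop}

\begin{thm}\label{thm-opt}
The optimal fraction of power under stationarity is $\alpha/A(\rho)$, in the following sense.
\begin{itemize}
\item[(i)] Run \OGS\ with $\sigma=\epsilon$ and $L=\lfloor\epsilon n\rfloor$. If $\epsilon=(n\wedge m)^{-1/10}$, then uniformly over all iid laws,
\[
\Pi_{st}\ge\frac\alpha{A(\rho)}\,\Pi-o(1).
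\]
If $\epsilon\in(0,1/3)$ is fixed, then for every stationary ergodic process,
\[
\Pi_{st}\ge\frac\alpha{A(\rho/(1-3\epsilon))}\,\Pi-B\epsilon-o(1).
\]
\item[(ii)] In Example~\ref{ex}, for every $\eta>0$ there are finitely many iid laws, under each of which $\Pi$ has a positive limit, with the following property. For all large $n$, every procedure that has $\FCR\le\alpha$ under all stationary laws has power at most $(\alpha/A(\rho)+\eta)\,\Pi$ under one of them.
\end{itemize}
\end{thm}

For $\alpha=0.1$, the optimal fraction is $1$ for $\rho\le2/9$. It is about $0.54$ at $\rho=1/2$, about $0.35$ at $\rho=1$, and $1/4$ at $\rho=2$. As $\rho\to\infty$ it decreases to the trivial value $\alpha$.

\begin{remark}
An analyst who wants to keep all the power can delete the factor $\alpha/q$ from Algorithm~\ref{alg}. This variant only withholds output, so it has $\FCR\le\alpha$ under the hypotheses of \cite{solomon}. By Theorem~\ref{thm-main} it also has $\FCR\le q$ under stationarity. With the first tuning in Theorem~\ref{thm-opt}(i), its power under iid sampling is $\Pi-o(1)$, and $q\to A(\rho)$. The worst-case FCR thus falls from $1$ to $A(\rho)$ at no asymptotic cost. For $\rho>\rho^*$, Proposition~\ref{prop-lower} shows that it cannot fall further.
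\end{remark}

\begin{remark}
Assuming mixing with an unspecified rate does not help. The law $\mathbb Q$ is a hidden Markov model whose hidden state moves around a finite cycle. Let the state instead stay in place with probability $\tau>0$ at each step. The process is then stationary and geometrically mixing, and the law of $(Z_1,\dots,Z_{n+m})$ changes by at most $(n+m)\tau$ in total variation. Letting $\tau\to0$ shows that Theorem~\ref{thm-opt}(ii) holds even if validity is required only for such processes.
\end{remark}

\section{Discussion and future work}\label{sec-disc}

Stationarity is enough for finite-sample FCR control of informative prediction sets, nested or not. The first-order cost in power is zero when $m/n\le2\alpha/(1-\alpha)$, and beyond that ratio it is given exactly by \eqref{eq-A}.

The result has limitations. The guarantee concerns a modification of \OG, which Proposition~\ref{prop-fail} shows to be necessary, and our modification is randomized. The power bound is informative only when both $n$ and $m$ are large. We have not optimized $\kappa$, and with its present value very large samples are needed before $\kappa H$ is small. Finally, if the model is trained on an earlier part of the same series, Assumption~\ref{ass-stat} may fail conditionally on the training data. Lemma~\ref{lem-main} then still bounds the error averaged over time, and Corollary~\ref{coro} covers training inside the calibration window.

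Two questions remain open. One is the optimal order of the remainder in Theorem~\ref{thm-power}, for which we have no lower bound. The other is the analogue of $A(\rho)$ for stationary random fields, where the shapes of the calibration and test regions should matter.

\begin{thebibliography}{99}\small

\bibitem[Aldirawi et~al.(2026)]{aldirawi}
T.~Aldirawi, Y.~Li and W.~Guo. Conformal risk control under non-monotone losses: theory and finite-sample guarantees. arXiv:2604.01502, 2026.

\bibitem[Angelopoulos(2026)]{angelopoulos}
A.~N. Angelopoulos. Conformal risk control for non-monotonic losses. arXiv:2602.20151, 2026.

\bibitem[Bai and Jin(2024)]{baijin}
T.~Bai and Y.~Jin. Optimized conformal selection. arXiv:2411.17983, 2024.

\bibitem[Bao et~al.(2024)]{bao}
Y.~Bao, Y.~Huo, H.~Ren and C.~Zou. Selective conformal inference with false coverage-statement rate control. \emph{Biometrika}, 111:727--742, 2024.

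\bibitem[Barber and Pananjady(2026)]{bp}
R.~F. Barber and A.~Pananjady. Predictive inference for time series: why is split conformal effective despite temporal dependence? In \emph{Algorithmic Learning Theory}, PMLR 313, 2026.

\bibitem[Benjamini and Yekutieli(2005)]{by}
Y.~Benjamini and D.~Yekutieli. False discovery rate--adjusted multiple confidence intervals for selected parameters. \emph{J. Amer. Statist. Assoc.}, 100:71--81, 2005.

\bibitem[Calder\'on(1968)]{calderon}
A.~P. Calder\'on. Ergodic theory and translation-invariant operators. \emph{Proc. Natl. Acad. Sci. USA}, 59:349--353, 1968.

\bibitem[Chernozhukov et~al.(2018)]{cwz}
V.~Chernozhukov, K.~W\"uthrich and Y.~Zhu. Exact and robust conformal inference methods for predictive machine learning with dependent data. In \emph{Conference on Learning Theory}, 2018.

\bibitem[Drucker(2013)]{drucker}
A.~Drucker. High-confidence predictions under adversarial uncertainty. \emph{ACM Trans. Comput. Theory}, 5(3), 2013.

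\bibitem[Gazin et~al.(2025)]{gazin}
U.~Gazin, R.~Heller, A.~Marandon and E.~Roquain. Selecting informative conformal prediction sets with false coverage rate control. \emph{J. R. Stat. Soc. B}, 87:909--929, 2025.

\bibitem[Gibbs and Cand\`es(2021)]{gc}
I.~Gibbs and E.~Cand\`es. Adaptive conformal inference under distribution shift. In \emph{Advances in Neural Information Processing Systems}, 2021.

\bibitem[Humbert et~al.(2025)]{humbert}
P.~Humbert, U.~Gazin, R.~Heller and E.~Roquain. Online selective conformal inference: adaptive scores, convergence rates and optimality. arXiv preprint, 2025.

\bibitem[Jin and Cand\`es(2023)]{jc}
Y.~Jin and E.~Cand\`es. Selection by prediction with conformal p-values. \emph{J. Mach. Learn. Res.}, 24(244):1--41, 2023.

\bibitem[Li et~al.(2026)]{li}
W.~Li, G.~Zhao, X.~Guo and W.~Sun. Conformalized large-scale selective inference with informative and trustworthy prediction sets. arXiv:2605.27012, 2026.

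\bibitem[Massart(1990)]{massart}
P.~Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.}, 18:1269--1283, 1990.

\bibitem[Oliveira et~al.(2024)]{oliveira}
R.~I. Oliveira, P.~Orenstein, T.~Ramos and J.~V. Romano. Split conformal prediction and non-exchangeable data. \emph{J. Mach. Learn. Res.}, 25, 2024.

\bibitem[Page(1954)]{page}
E.~S. Page. Continuous inspection schemes. \emph{Biometrika}, 41:100--115, 1954.

\bibitem[Qiao and Valiant(2019)]{qv}
M.~Qiao and G.~Valiant. A theory of selective prediction. In \emph{Conference on Learning Theory}, PMLR 99:2580--2594, 2019.

\bibitem[Solomon et~al.(2026)]{solomon}
I.~Solomon, E.~Roquain, S.~Rosset and R.~Heller. Selecting informative conformal prediction sets with an optimized FCR-controlled approach. arXiv:2605.22004, 2026.

\bibitem[Zhai et~al.(2026)]{zhai}
P.~S. Zhai, M.~Cheng and W.~B. Wu. Conformal coverage of time series: validity and inference. arXiv:2609.33868, 2026.

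\end{thebibliography}

\appendix

\section{Proofs of Section \ref{sec-setting}}\label{app-2}

\subsection*{Proof of Proposition \ref{prop-fail}}

We use a cyclic sequence with a random phase, a standard counterexample for rank-based methods; compare the lower bound in \cite{bp}. Let $\Phi$ be uniform on $[J]$, and set
\[
X_i=\frac{J-((i+\Phi)\bmod J)}{J+1},\qquad Y_i=2 .
\]
This process is stationary. With probability at least $1-(n+m)/J$ we have $X_1>\dots>X_{n+m}$. On this event, the multiplier $\mu=1/X_n-1$ selects every test example and no calibration example, so it satisfies the inequality in \eqref{eq-mu}. Hence $\mu_\alpha\le\mu$, all test examples are reported, and $\FCP=1$. Let $J\to\infty$. \qed

\section{Proofs of Section \ref{sec-finite}}\label{app-4}

\subsection*{Proof of Lemma \ref{lem-main}}

Put
\[
N=n-2L\ge L,\qquad\gamma=\frac{\alpha L}n,\qquad c_0=\frac{4n(n+m)}{L^2},
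\]
so that $c_0/\sigma=\gamma\kappa$. Let $Q_t=\frac{\alpha}{\alpha+U_t}\FCP_t\,\mI\{t\text{ is eligible}\}$. We must show that
\begin{equation}\label{eq-goal}
\sum_{t=1}^TQ_t(1-\kappa H_t)_+\le q(T+n).
\end{equation}

\paragraph{Step 1: one batch.}
For $0\le j\le m$ let $e_t(j)=\|S_{(t,t+j]}-jF_t\|$. Suppose that $t$ is eligible. The first $j$ test examples contribute at most
\[
jF_t(\theta_t)+e_t(j)\le\alpha R_tj/m+e_t(j)
\]
to $S_{V_t}(\theta_t)$. The others contribute at most the number selected among them, which is at most $R_t(1-j/m+U_t)$. Since $R_t\ge\sigma m$,
\[
\FCP_t\le\psi(j)+U_t+\frac{e_t(j)}{\sigma m}.
\]
As $\psi(j)\ge\alpha$, we have $\alpha(\psi(j)+U_t)\le\psi(j)(\alpha+U_t)$. Therefore
\begin{equation}\label{eq-one}
Q_t\le\psi(j)+\frac{e_t(j)}{\sigma m}\qquad\text{for all }0\le j\le m .
\end{equation}
This is also true when $t$ is not eligible, since then $Q_t=0$.

\paragraph{Step 2: overlapping windows.}
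Each index lies in exactly $m$ of the windows $V_s$. For an interval $I\subseteq W_t$, this gives
\[
\big\|S_I-|I|F_t\big\|=\frac1m\Big\|\sum_s\big(S_{I\cap V_s}-|I\cap V_s|F_t\big)\Big\|\le nH_t .
\]
Applying this bound at $t$ and at $t'$ to $I=W_t\cap W_{t'}$, we obtain
\begin{equation}\label{eq-overlap}
|W_t\cap W_{t'}|\ge L\quad\Longrightarrow\quad\|F_t-F_{t'}\|\le\frac nL(H_t+H_{t'}).
\end{equation}

\paragraph{Step 3: clusters of homogeneous times.}
Fix $\delta>0$ and let $O=\{t\in[T]:H_t\le\delta\}$. Cut $O$ into \emph{clusters} wherever two successive elements differ by more than $N$. At least $N$ elements of $[T]\setminus O$ lie between successive clusters, so there are at most $1+(T-|O|)/N$ clusters. For $t\in O$, let $t^+$ be the last element of its cluster, and set $j_t=\min(m,t^+-t)$.

Within a cluster, each value $j<m$ is taken by $j_t$ at most once, and $\psi(m)=\alpha\le q$. The sum of $\psi(j_t)-q$ over a cluster is therefore at most
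\[
\sum_{j=0}^{m-1}(\psi(j)-q)_+=\max_{0\le s\le m}\sum_{j=0}^{s-1}(\psi(j)-q)\le q(n-3L)=q(N-L).
\]
The first equality holds because $\psi$ is decreasing, and the inequality follows from \eqref{eq-q}. Summing over clusters and using $qL/N\ge\gamma$,
\begin{align}
\sum_{t\in O}\psi(j_t)&\le q|O|+q(N-L)\Big(1+\frac{T-|O|}N\Big)\nonumber\\
&\le q(T+n-3L)-\gamma\sum_{t=1}^T\mI\{H_t>\delta\}.\label{eq-psi}
\end{align}

\paragraph{Step 4: the discrepancies.}
We claim that
\begin{equation}\label{eq-disc}
\frac1m\sum_{t\in O}e_t(j_t)\le c_0\Sigma,\qquad\text{where }\Sigma=\sum_{u=1}^{T+L}(H_u\wedge\delta).
\end{equation}

In each cluster choose a subset $u_0<\dots<u_b$ that contains the first and last elements, has successive differences at most $N$, and is minimal under inclusion. Minimality gives $u_{k+2}-u_k>N$. For $k\in[b]$, let $v_k$ minimize $H_v$ over $v\in[u_k,u_k+L)$, and put $h_k=H_{v_k}$. Since $h_k\le H_{u_k}\le\delta$,
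\[
h_k\le\frac1L\sum_{u\in[u_k,u_k+L)}(H_u\wedge\delta).
\]
We have $L\le N$, and distinct clusters are more than $N$ apart. So an integer lies in at most two of the intervals $[u_k,u_k+L)$, counting all clusters. Hence
\begin{equation}\label{eq-hk}
\sum_{\text{clusters}}\ \sum_kh_k\le\frac2L\Sigma .
\end{equation}
Also $v_k\ge u_k$ and $v_k-n<u_k-N-L\le u_{k-1}-L$, so
\begin{equation}\label{eq-cover}
W_{v_k}\supseteq(u_{k-1}-L,\,u_k].
\end{equation}

Let $t$ belong to this cluster. If $t=u_b$, then $e_t(j_t)=0$. Otherwise $(t,t+j_t]$ is a nonempty subinterval of $V_t\cap(u_0,u_b]$. Let $K_t$ be the set of $k$ for which the piece $I_k=(t,t+j_t]\cap(u_{k-1},u_k]$ is nonempty. It consists of consecutive integers, and its smallest element $k_0$ satisfies $u_{k_0-1}\le t<u_{k_0}$. By \eqref{eq-cover},
\[
(t-L,t]\subseteq W_t\cap W_{v_{k_0}},\qquad(u_k-L,u_k]\subseteq W_{v_k}\cap W_{v_{k+1}}\quad(1\le k<b).
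\]
Applying \eqref{eq-overlap} along $t,v_{k_0},v_{k_0+1},\dots$ gives
\[
\|F_{v_k}-F_t\|\le\frac nL\Big(H_t+2\sum_{k'\in K_t}h_{k'}\Big),\qquad k\in K_t .
\]
Moreover $I_k\subseteq V_t\cap W_{v_k}$, so $\|S_{I_k}-|I_k|F_{v_k}\|\le d_{v_k}(t)$. The pieces have total length $j_t\le m$, and thus
\[
\frac{e_t(j_t)}m\le\frac1m\sum_{k\in K_t}d_{v_k}(t)+\frac nL\Big(H_t+2\sum_{k\in K_t}h_k\Big).
\]

We now sum over $t\in O$. By definition, $\sum_td_{v_k}(t)\le nm\,h_k$. A given $k$ lies in $K_t$ only if $V_t$ meets $(u_{k-1},u_k]$, which happens for at most $N+m$ values of $t$. Finally, $\sum_{t\in O}H_t\le\Sigma$. With \eqref{eq-hk}, the left side of \eqref{eq-disc} is at most
\[
\Big\{\frac nL+\frac2L\Big(n+\frac{2n(N+m)}L\Big)\Big\}\Sigma=\Big(c_0-\frac{5n}L\Big)\Sigma .
\]
This proves \eqref{eq-disc}.

\paragraph{Step 5: averaging over $\delta$.}
Combining \eqref{eq-one} at $j=j_t$ with \eqref{eq-psi} and \eqref{eq-disc},
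\[
\sum_{t=1}^TQ_t\mI\{H_t\le\delta\}\le q(T+n-3L)-\gamma\sum_{t=1}^T\mI\{H_t>\delta\}+\gamma\kappa\sum_{u=1}^{T+L}(H_u\wedge\delta).
\]
Average over $\delta$ uniform on $(0,1/\kappa)$. The left side becomes the left side of \eqref{eq-goal}. The average of $\mI\{H_t>\delta\}$ is $1\wedge\kappa H_t$, while $\kappa(H_u\wedge\delta)\le1\wedge\kappa H_u$. The last two sums therefore contribute at most
\[
\gamma\sum_{u=T+1}^{T+L}(1\wedge\kappa H_u)\le\gamma L\le qL .
\]
This proves \eqref{eq-goal}. \qed

\subsection*{Proof of Proposition \ref{prop-ext}}

Let $\nu$ be a regular conditional law of $Z_{n+m}$ given $(Z_1,\dots,Z_{n+m-1})$. Consider the Markov chain on $(n+m-1)$-tuples that appends a draw from $\nu$ and then deletes the first entry. By Assumption~\ref{ass-stat}, the law of $(Z_1,\dots,Z_{n+m-1})$ is invariant for this chain. So the chain has a stationary version indexed by $\mZ$. The sequence of its first entries is the required process. \qed

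\subsection*{Proof of Theorem \ref{thm-power}}

Let $k=n\wedge m$. For $k\le k'\le n+m$, split $[k']$ into $\lceil k'/k\rceil$ blocks of length at most $k$. Stationarity gives $k'\omega_{k'}\le\lceil k'/k\rceil k\omega_k$. Hence $\omega_n\le2\omega_k$ and $\omega_m\le2\omega_k$.

In the notation of \S~\ref{sec-finite} we have $H=H_n$, and
\[
d_n(s)\le\max_{I\subseteq V_s\cap[n]}\big\|S_I-|I|\bar f\big\|+|V_s\cap[n]|\,\|F_n-\bar f\| .
\]
Fewer than $n+m$ of the intervals $V_s\cap[n]$ are nonempty. Each has length at most $k$, and their lengths sum to $nm$. Therefore
\[
\mE H\le\frac{(n+m)k}{nm}\,\omega_k+\omega_n\le4\omega_k .
\]

Next let $\Delta_j=\sum_{i=1}^j(g_{\mu_\alpha}(X_{n+i})-\bar g_{\mu_\alpha})$. When $R\ge1$, we have $U=\max_j\{(j/m)\Delta_m-\Delta_j\}/R$. Hence
\[
\mE\big[U\,\mI\{R\ge\sigma m\}\big]\le2\omega_m/\sigma\le4\omega_k/\sigma .
\]

The realized power of \OG\ lies in $[0,BR/m]$. On $\{R\ge\sigma m\}$ we have $(q/\alpha)p\ge1-U/\alpha-\kappa H$. It follows that
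\[
\frac q\alpha\,\Pi_{st}\ge\Pi-B\sigma\,\mP(0<R<\sigma m)-B\Big(4\kappa+\frac4{\alpha\sigma}\Big)\omega_k .
\]
Since $L\le n/3$, we have $\kappa\ge108/(\alpha\sigma)\ge2+4/(\alpha\sigma)$. Together with $\alpha/q\le1$, this gives the first claim.

If $s_0\ge2\sigma$, then $0<R<\sigma m$ implies $\mu_\alpha<\infty$ and $|\Delta_m|>\sigma m$. By Markov's inequality, $\sigma\mP(0<R<\sigma m)\le\omega_m\le2\omega_k$. This gives the second claim. \qed

\subsection*{Proof of Proposition \ref{prop-omega}}

The multipliers at which a given line attains the upper envelope form an interval. In the interior of that interval the set of maximizing lines is constant. By right-continuity, for $z=(x,y)$ and $C\in\mathcal I$, the set
\[
\{\mu\ge0:\ \hat C^\mu(x)=C,\ \hat D^\mu(x)=1,\ y\notin C\}
\]
is therefore a real interval $[a_C(z),b_C(z))$, where we take $a_C=b_C=0$ if it is empty. Thus
\[
f_\mu=\sum_{C\in\mathcal I}\big(\mI\{b_C>\mu\}-\mI\{a_C>\mu\}\big).
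\]
Likewise $g_\mu=\mI\{\Lambda>\mu\}$ for a function $\Lambda$ with values in $[0,\infty]$. For each $\xi$ among these $2|\mathcal I|+1$ functions, put
\[
M_j^\xi=\sup_{\mu\ge0}\Big|\sum_{i=1}^j\big(\mI\{\xi(Z_i)>\mu\}-\mP(\xi(Z_1)>\mu)\big)\Big| .
\]
A sum over an interval is a difference of two initial sums, so $k\omega_k\le2\sum_\xi\mE\max_{j\le k}M_j^\xi$.

For iid data, $(M_j^\xi)_j$ is a non-negative submartingale. The inequality of \cite{massart} states that $\mP((M_k^\xi)^2>ku)\le2e^{-2u}$ for $u>0$, so $\mE(M_k^\xi)^2\le k$. Doob's $L^2$ inequality gives $\mE\max_{j\le k}M_j^\xi\le2\sqrt k$. Hence $\omega_k\le4(2|\mathcal I|+1)/\sqrt k\le12|\mathcal I|/\sqrt k$.

For an ergodic process, $M_j^\xi/j\to0$ almost surely. This is the Glivenko--Cantelli theorem, with Birkhoff's theorem in place of the strong law. Since $M_j^\xi\le j$, we get $\max_{j\le k}M_j^\xi/k\to0$ almost surely and in mean. \qed

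\section{Proofs of Section \ref{sec-opt}}\label{app-5}

We begin with a calculation. For $\rho>0$ and $r$ as in \eqref{eq-A}, let
\[
h(x)=\frac{x-(1-\alpha)x^2/(2\rho)}{1+x}=\frac{x-x^2/(r^2-1)}{1+x},\qquad x\ge0 .
\]
The derivative of $h$ has the sign of $r^2-(1+x)^2$. So $h$ is maximal at $x=r-1$, where it equals $(r-1)/(r+1)$. Each of the inequalities $r-1<\rho$ and $(r-1)/(r+1)>\alpha$ is equivalent to $\rho>\rho^*$. Consequently
\begin{equation}\label{eq-hmax}
A(\rho)=\max\Big\{\alpha,\ \max_{0\le x\le\rho}h(x)\Big\},\qquad\text{and }A(\rho)=h(r-1)\text{ if }\rho>\rho^*.
\end{equation}

\subsection*{Proof of Proposition \ref{prop-lower}}

Fix $\varepsilon\in(0,\alpha)$ and an integer $J>J_0:=\lceil\rho\rceil+1$. They will be chosen at the end. Put $\beta=\alpha-\varepsilon$ and $a_j=\varepsilon^j$.

\paragraph{The iid laws.}
For $j=0,\dots,J-1$, let $P_j$ be the law under which $X$ is uniform on $(0,1)$ and
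\[
P_j(Y=1\mid X=x)=(1-\beta)\,\mI\{x<a_j\}.
\]
No procedure has power above $\Pi_j^*=P_j(Y=1)=(1-\beta)a_j$. At $\mu=1/a_j-1$, the two sides of the inequality in \eqref{eq-mu} converge in probability to $\beta a_j$ and $\alpha a_j$. With probability tending to one, \OG\ thus reports every test example with $X_{n+i}<a_j$. This proves item 1.

Let $E_j=\{i\in[m]:X_{n+i}<a_j\}$. For a procedure with selection set $\mathcal S$, put $u_j=|\mathcal S\cap E_j|/(ma_j)$. Write $\mE_j$ for expectation under iid sampling from $P_j$. The power of the procedure under this law is $\Pi_j^*\,\mE_ju_j$. The hypothesis of item 2 is therefore that $\mE_ju_j\ge c$ for all $j$.

\paragraph{The stationary law.}
Let $x_*=r-1<\rho$, $s=\lfloor x_*n\rfloor$ and $M=n+s-1$. For large $n$ we have $1\le s\le m\le J_0n$. Partition $\mZ$ into runs of length $M$, labeled cyclically $0,1,\dots,J-1$. Translate this pattern by a phase that is uniform on $[JM]$. Given the phase, draw the examples independently, using $P_j$ in the runs labeled $j$. This defines a stationary law $\mathbb Q$.

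For $0\le j<J-J_0$ and $0\le d<s$, let $\Omega_{j,d}$ be the event that a run labeled $j$ ends at time $n+d$. These events are disjoint, and each has probability $1/(JM)$. On $\Omega_{j,d}$, the times $1,\dots,n+d$ lie in that run. The remaining test times lie in runs with labels larger than $j$, because $m\le J_0M$.

All the laws $P_j$ have the same $X$-marginal. Given $\Omega_{j,d}$, the input of the procedure therefore has the same law as under iid sampling from $P_j$, whatever the value of $d$. Let $\phi_{j,d}$ be the conditional expectation of the FCP given $\Omega_{j,d}$, this input and the randomization. Then
\begin{equation}\label{eq-lb}
\FCR\ \ge\ \frac1{JM}\sum_{j=0}^{J-J_0-1}\mE_j\Big[\sum_{d=0}^{s-1}\phi_{j,d}\Big]\qquad\text{under }\mathbb Q .
\end{equation}

\paragraph{The error of an arbitrary selection.}
Let $\mathcal G_j$ be the event that
\[
|E_j\cap[d]|+|E_{j+1}|\le a_j(d+2\varepsilon m)\qquad\text{for all }0\le d\le m .
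\]
Since $a_{j+1}=\varepsilon a_j$, its probability tends to one by the strong law of large numbers. Suppose that $\mathcal G_j$ holds and that $u_j>0$. Put $\bar u=u_j\wedge1$.

On $\Omega_{j,d}$, each test example has conditional error probability at least $\beta$. This probability equals one if $i\notin E_j$. It also equals one if $i>d$ and $i\notin E_{j+1}$. Now $\phi_{j,d}$ is the average of these probabilities over $\mathcal S$, and deleting the indices outside $E_j$ cannot increase this average. Among the $ma_ju_j$ indices of $\mathcal S\cap E_j$, all but at most $a_j(d+2\varepsilon m)$ have error probability one. Hence
\[
\phi_{j,d}\ge\beta+(1-\beta)\,\chi(d/m+2\varepsilon),\qquad\text{where }\chi(v)=(1-v/\bar u)_+ .
\]
Let $y=s/m\le1$. On $[0,\infty)$, $\chi$ is non-increasing with values in $[0,1]$. Thus
\begin{align*}
\frac1m\sum_{d=0}^{s-1}\chi(d/m+2\varepsilon)&\ge\int_0^y\chi(v)\,dv-2\varepsilon\\
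&=\bar u\int_0^{y/\bar u}(1-v)_+\,dv-2\varepsilon\ \ge\ \bar u\Big(y-\frac{y^2}2\Big)-2\varepsilon .
\end{align*}
Using also $\beta s\ge\bar u\beta s$, we conclude that
\begin{equation}\label{eq-linear}
\sum_{d=0}^{s-1}\phi_{j,d}\ge(u_j\wedge1)\,\mI\{\mathcal G_j\}\Big(s-\frac{(1-\beta)s^2}{2m}\Big)-2\varepsilon m .
\end{equation}
This bound holds trivially when $u_j=0$ or when $\mathcal G_j$ fails.

\paragraph{Conclusion.}
We have $u_j\le|E_j|/(ma_j)$, and the right side tends to one in $L^1$. So
\[
\mE_j\big[(u_j\wedge1)\mI\{\mathcal G_j\}\big]\ge c-o(1),
\]
where the remainder depends neither on the procedure nor on $c$. Substituting \eqref{eq-linear} into \eqref{eq-lb} gives
\[
\FCR\ge\Big(1-\frac{J_0}J\Big)\frac{c\,\{x_*-(1-\beta)x_*^2/(2\rho)\}-2\varepsilon\rho}{1+x_*}-o(1).
\]
As $\varepsilon\to0$ and $J\to\infty$, the main term tends to $c\,h(x_*)=c\,A(\rho)$, uniformly in $c\in[0,1]$. Choose $\varepsilon$ and $J$ so that it is within $\eta/2$ of this limit, and then take $n$ large. \qed

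\subsection*{Proof of Theorem \ref{thm-opt}}

(i) Suppose that $m/(n-3L)\to\rho'$. We first show that $q\to A(\rho')$. If $\rho'=0$, the inner maximum in \eqref{eq-q} is at most $m/(n-3L)\to0$, so $q\to\alpha=A(0)$. If $\rho'>0$, use
\[
\sum_{j=0}^{s-1}\psi(j)=s-\frac{(1-\alpha)s(s-1)}{2m}
\]
and substitute $x=s/(n-3L)$. The inner maximum then converges to $\max_{0\le x\le\rho'}h(x)$, with $h$ defined from $\rho'$. By \eqref{eq-hmax}, $q\to A(\rho')$.

If $\epsilon=(n\wedge m)^{-1/10}$, then $\rho'=\rho$ and $\kappa=O(\epsilon^{-4})$. By Proposition~\ref{prop-omega}, $\kappa\omega_{n\wedge m}=O(\epsilon)$ uniformly over iid laws. If $\epsilon$ is fixed, then $\rho'=\rho/(1-3\epsilon)$, $\kappa$ is bounded, and $\omega_{n\wedge m}\to0$ for every ergodic process. In both cases the claim follows from Theorem~\ref{thm-power} and $\Pi\le B$.

(ii) Let $\rho>\rho^*$, and apply Proposition~\ref{prop-lower} with $\alpha\eta/2$ in place of $\eta$. For a procedure that is valid under stationarity, let $c$ be the minimum over $j$ of its power under $P_j$ divided by $\Pi_j^*$. For large $n$ we have $\alpha\ge cA(\rho)-\alpha\eta/2$, so $c\le\alpha/A(\rho)+\eta/2$. The claim follows because $\Pi\to\Pi_j^*>0$ under each $P_j$.

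If $\rho\le\rho^*$, then $\alpha/A(\rho)=1$ and the single law $P_0$ suffices. Indeed, the proof of item 1 of Proposition~\ref{prop-lower} does not use the value of $\rho$. \qed

\end{document}
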